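\documentclass[letterpaper,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Ab}{\mathbf{A}}
\newcommand{\At}{\mathbf{A}_{\tau}}
\newcommand{\Ac}{\mathbf{A}_{\tau^c}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ybt}{\widetilde{\mathbf{y}}}
\newcommand{\zbh}{\widehat{\mathbf{z}}}
\newcommand{\zh}{\widehat{z}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\etab}{\boldsymbol{\eta}}
\newcommand{\oneb}{\mathbf{1}}
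\newcommand{\zerb}{\mathbf{0}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\st}{\widetilde{s}_{\min}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of Exact Change Point Recovery in Mean Filtering with Nonconvex Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean filtering estimates a piecewise constant signal from noisy samples. Malek-Mohammadi, Rojas, and Wahlberg penalize the jumps of the estimate by a concave function, and their main theorem gives conditions under which the positions and directions of all jumps are recovered. In this paper, that theorem is proved, with the same constants, by comparing the cost at two points: the minimizer and an explicit competitor built from the slopes of the penalty at the minimizer. Two scalar inequalities show that the points coincide, and a Gaussian tail bound finishes the proof. No optimality conditions, subdifferentials, or auxiliary optimization problems are involved. Convexity of the cost is not used either, so the guarantee extends to penalties for which the cost is never convex. A short proof of the accompanying convexity theorem is also included.
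\end{abstract}

\begin{IEEEkeywords}
Change point recovery, concave penalty, irrepresentable condition, mean filtering, sign consistency.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{ocating} the change points (CPs) of a piecewise constant signal in noise is commonly done by $\ell_1$ mean filtering, that is, by least squares with a total variation penalty. Written in terms of the jumps, this is a lasso problem, and exact recovery is governed by the irrepresentable condition \cite{ZhaoY06,Wain09}. The condition fails when a flat stretch lies between two jumps of the same direction. False CPs then appear with nonvanishing probability, an effect known as stair-casing \cite{QianJ12,RojaW14}.

One remedy is a concave penalty, mild enough to leave the total cost convex \cite{SelePB15,MaleRW16}. The main theorem of Malek-Mohammadi, Rojas, and Wahlberg \cite[Thm.~2]{MaleRW16} explains why this helps. It guarantees exact recovery under an irrepresentable condition in which each sign is multiplied by the slope of the penalty at the estimated jump. These slopes are small when the jumps are large.

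\subsection{Contribution}
We give a short, self-contained proof of this theorem. The proof in \cite{MaleRW16} follows the primal-dual witness method of \cite{Wain09}. It establishes strict convexity of the cost, characterizes the minimizer through Clarke subdifferentials, introduces a second program restricted to the true support, and extends the solution of that program to the full one. General results for concave penalties also pass through an implicitly defined solution on the true support, obtained from a restricted program in \cite{LohW17} and from an existence theorem for nonlinear equations in \cite{LvF09}. The present proof differs in three respects.

\begin{enumerate}
\item The four steps just listed are replaced by one inequality between two values of the cost.
\item The hypotheses of the theorem concern the minimizer of the full program, and they are used only at that point. This avoids a circular step in the argument of \cite{MaleRW16} (Remark~1).
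\item The cost need not be convex (Remark~2).
\end{enumerate}

Most ingredients are known. With all slopes equal to one, our competitor is the usual closed-form candidate for the lasso, and our noise estimates are the usual ones for that candidate \cite{Fuch05,ZhaoY06,Wain09}; they also appear in \cite{MaleRW16}. Bounding a concave penalty by its tangent is the basis of reweighted $\ell_1$ algorithms \cite{ZouL08,MaleRW16}. Closest in spirit are results that identify an estimator with the least-squares fit on the true support. This is done for global minimizers in \cite{KimCO08,Zhan10}, where the smallest eigenvalue of the Gram matrix offsets the concavity of the penalty, and for reweighted $\ell_1$ iterates, by comparing cost values, in \cite{FanXZ14}. Those results need the slope of the penalty to vanish at large arguments, which never happens for the penalties of \cite{MaleRW16}. What we add is the choice of a competitor that depends on the minimizer itself, which lets a direct comparison handle nonvanishing slopes.

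\subsection{Notations and Outline}
\emph{Notations}: We follow the notation of \cite{MaleRW16} and cite its results by their numbers in the arXiv version. Scalar functions and inequalities are applied to vectors entry by entry, $\odot$ is the entrywise product, and $\sgn(0)=0$. The Euclidean norm is $\|\cdot\|$, while $\|\cdot\|_\infty$ is the maximum norm (zero for an empty vector) or the matrix norm it induces. The average of the entries of $\xb$ is $\bar x$. A set in a subscript selects entries of a vector or columns of a matrix.

Section~\ref{sec:Desc} defines the estimator and explains the idea. Section~\ref{sec:TA} states the recovery guarantees, and Section~\ref{sec:C} concludes. The proofs are in the appendix.

\section{Description of the Estimator} \label{sec:Desc}
We observe $\yb=\xb^*+\wb\in\Rbb^n$, where $\xb^*$ is piecewise constant and $\wb\sim N(\zerb,\sigma_w^2\Ib)$. The penalty is generated by a function $f$ from the class used in \cite{MaleRW16}, of which $f(x)=1-e^{-x}$ is the main example.

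\begin{property} \label{Prop}
The function $f:\Rbb\to[-\infty,\infty)$ is concave, is real analytic on $(x_0,\infty)$ for some $x_0<0$, and vanishes exactly at $0$. Further, $f'(0)=1$, $f(x)\to1$ as $x\to\infty$, and $f''\geq-\mu$ on $[0,\infty)$ for a constant $\mu>0$.
\end{property}

Given $\lambda,\sigma>0$, put $\rho(a)=\sigma f(a/\sigma)$, so that $\rho'(a)=f'(a/\sigma)$. The estimate of $\xb^*$ solves
\begin{equation} \label{fmin}
\min_{\xb\in\Rbb^n}\ \frac{1}{2n}\|\yb-\xb\|^2+\lambda\sum_{i=1}^{n-1}\rho(|x_{i+1}-x_i|).
\end{equation}
This is the program of \cite{MaleRW16}, whose parameter $\lambda_\sigma$ equals $\lambda\sigma$.

\subsection{An Equivalent Program}
We pass to the jumps in the standard way \cite{QianJ12,RojaW14}. Let $[\Db\xb]_i=x_{i+1}-x_i$, and let $\Ab\in\Rbb^{n\times(n-1)}$ have entries $(j-n)/n$ for $i\leq j$ and $j/n$ for $i>j$. Its columns are denoted by $\ab_j$. By inspection,
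\begin{equation} \label{Afacts}
\Db\Ab=\Ib,\quad \Ab^T\oneb=\zerb,\quad \|\ab_j\|^2=\frac{j(n-j)}{n}\leq\frac n4 .
\end{equation}
Hence $\Ab\Db\xb=\xb-\bar x\oneb$, and the smallest eigenvalue $s_{\min}$ of $\Ab^T\Ab$ is positive. With $\ybt=\yb-\bar y\oneb$, the cost in \eqref{fmin} equals $F(\Db\xb)+\frac12(\bar y-\bar x)^2$, where
\begin{equation} \label{Fdef}
F(\zb)=\frac{1}{2n}\|\ybt-\Ab\zb\|^2+\lambda\sum_{i=1}^{n-1}\rho(|z_i|).
\end{equation}
The vector $\zbh$ of estimated jumps is therefore a minimizer of $F$; one exists because $F$ is continuous and coercive. The true jumps $\zb^*=\Db\xb^*$ satisfy $\ybt=\Ab\zb^*+\wb-\bar w\oneb$, so
\begin{equation} \label{model}
\Ab^T\ybt=\Ab^T(\Ab\zb^*+\wb).
\end{equation}

\subsection{The Core Idea}
A concave function with a finite limit at $+\infty$ is nondecreasing, so $\rho'\geq0$. Concavity and Taylor's formula give, for $a,b\geq0$,
\begin{align}
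\rho(a)-\rho(b)&\geq\rho'(a)(a-b), \label{tangent}\\
\rho(a)-\rho(0)&\geq a-\frac{\mu}{2\sigma}a^2. \label{taylor}
\end{align}

If $\zbh$ had the correct signs, it would equal the least-squares fit on the true support minus a bias that is linear in the slopes $\rho'(|\zh_i|)$. This expression defines a vector $\vb$ whether or not the signs of $\zbh$ are correct, and we compare $F(\zbh)$ with $F(\vb)$. On the true support we use \eqref{tangent}, which produces exactly the slopes that define $\vb$. Off the support we use \eqref{taylor}, whose quadratic loss is absorbed by the data fidelity term.

\subsection{The Convexity Condition}
For completeness we include the other theorem of \cite{MaleRW16}. It plays no role in the recovery proof.

\begin{theorem}[{cf.\ \cite[Thm.~1]{MaleRW16}}] \label{ConvThm}
If $\sigma\geq\lambda n\mu/s_{\min}$, then $F$ and the cost in \eqref{fmin} are both strictly convex.
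\end{theorem}

\section{Theoretical Analysis} \label{sec:TA}
Throughout this section we make the standing assumption of \cite[Sec.~III]{MaleRW16},
\begin{equation} \label{standing}
\sigma>\lambda n\mu/s_{\min}.
\end{equation}
Let $\tau=\supp(\zb^*)\neq\emptyset$ be the set of CPs. Let $\Gb=\At^T\At$, with smallest eigenvalue $\st$, and let $\Pb=\Ib-\At\Gb^{-1}\At^T$ be the orthogonal projector onto the complement of the range of $\At$. The signed slopes and the two relevant parts of the noise are
\begin{gather*}
\gb=\sgn(\zb^*_\tau)\odot f'(|\zbh_\tau|/\sigma),\\
\xib=\Gb^{-1}\At^T\wb,\qquad \etab=\Ac^T\Pb\wb .
\end{gather*}
The first result holds for every realization of the noise.

\begin{lemma} \label{DetLem}
Let $\zbh$ minimize $F$. If
\begin{align}
\big\|\Ac^T\At\Gb^{-1}\gb+(\lambda n)^{-1}\etab\big\|_\infty&\leq1, \label{offcond}\\
\big|\xib-\lambda n\Gb^{-1}\gb\big|&<|\zb^*_\tau|, \label{oncond}
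\end{align}
then $\sgn(\zbh)=\sgn(\zb^*)$.
\end{lemma}

Bounding $\xib$ and $\etab$ yields the main theorem.

\begin{theorem}[{\cite[Thm.~2]{MaleRW16}}] \label{MainThm}
Fix $\gamma\in(0,1)$ and let
\begin{gather*}
\lambda>\lambda_0=\frac{1}{\gamma\sqrt2}\sqrt{\frac{\ln n}{n}\sigma_w^2},\\
P_1=1-2\exp\Big(-2\frac{\gamma^2}{\sigma_w^2}(\lambda^2-\lambda_0^2)n\Big),\\
P_2=1-2\exp\big(\ln|\tau|-2\lambda^2n\big),
\end{gather*}
where a negative value of $P_1$ or $P_2$ is replaced by $0$. Put $\alpha=\|f'(|\zbh_\tau|/\sigma)\|_\infty$. With probability exceeding $P_1P_2$, the conditions
\begin{gather}
\big\|\Ac^T\At\Gb^{-1}\gb\big\|_\infty\leq1-\gamma, \label{irrep}\\
\min_{i\in\tau}|z_i^*|>\lambda\Big(2\sigma_w\sqrt{\frac{n}{\st}}+n\|\Gb^{-1}\|_\infty\,\alpha\Big) \label{zmin}
\end{gather}
imply $\sgn(\zbh)=\sgn(\zb^*)$. In particular, if \eqref{irrep} and \eqref{zmin} hold almost surely, then $\Pr\{\sgn(\zbh)=\sgn(\zb^*)\}>P_1P_2$.
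\end{theorem}

The conditions and constants are those of \cite{MaleRW16}. The wording makes explicit two conventions that are implicit there: the bounds $P_1$ and $P_2$ are taken to be nonnegative, and the conditions, which are random through $\zbh$, are not conditioned upon. Remark~3 shows that both conventions are necessary. None of the remarks is needed for the proof.

\smallskip
\noindent\textbf{Remark 1.} The hypothesis of \cite[Lem.~2]{MaleRW16} concerns the subgradient at $\zbh$. Its proof applies that hypothesis to the subgradient at the restricted solution, before the two solutions are known to agree. Similarly, the proof of \cite[Thm.~2]{MaleRW16} writes the subgradient at $\zbh$ with the true signs before they are known to be recovered. Lemma~\ref{DetLem} needs neither identification.

\smallskip
\noindent\textbf{Remark 2.} The proofs of Lemma~\ref{DetLem} and Theorem~\ref{MainThm} use the penalty only through $\rho'\geq0$, \eqref{tangent}, and \eqref{taylor}. Both results therefore hold for every global minimizer whenever $f$ is concave and nondecreasing on $[0,\infty)$, $f(0)=0$, and $f(x)\geq x-\mu x^2/2$, with $f'$ any finite choice of supergradient. An example is the capped $\ell_1$ penalty $f(x)=\min(x,1)$ with $\mu=1/2$. Its kink makes $F$ nonconvex for every $\sigma$.

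\smallskip
\noindent\textbf{Remark 3.} Take $n=3$, $\zb^*=(a,a)^T$ with $a>0$, and $f(x)=1-e^{-x}$. Then \eqref{irrep} is void, $\|\Gb^{-1}\|_\infty=3$, and \eqref{zmin} always holds if $a$ is large. As $\lambda/\lambda_0\downarrow1$ and $\sigma_w\to0$, the product of the untruncated $P_1$ and $P_2$ tends to $3$. Two negative factors must thus be excluded.

Next fix the parameters so that $P_1,P_2>0$, put $t=2\lambda\sigma_w\sqrt{n/\st}$, and let $a\downarrow t$. Condition \eqref{zmin} reads $\min_i|\zh_i|>M$, where $M=\sigma\ln(9\lambda/(a-t))\to\infty$. Since $F(\zbh)\leq F(\Db\yb)\leq2\lambda\sigma$, we have $\|\zbh-\Db\wb\|_\infty\leq K$, with $K$ independent of $\wb$ and of $a\in(t,t+1)$. So \eqref{zmin} holds when $w_1,w_3<0$ and $w_2>M+K$, an event of probability $\exp(-(\frac12+o(1))M^2/\sigma_w^2)$. On the other hand, \eqref{zmin} and correct signs together force $w_3-w_1>2(M-K)$, an event of probability $\exp(-(1+o(1))M^2/\sigma_w^2)$. The probability of recovery \emph{conditional on} \eqref{irrep} and \eqref{zmin} therefore tends to $0$, and it cannot be bounded below by $P_1P_2$.

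\section{Conclusion} \label{sec:C}
The recovery theorem of \cite{MaleRW16} was derived from one comparison of cost values and a Gaussian tail bound. Because its hypotheses are expressed through the slopes at the minimizer, those slopes can be used to write down a competitor, and no auxiliary problem has to be solved. The argument also shows that the guarantee rests on concavity of the penalty and the quadratic lower bound \eqref{taylor}, and does not require convexity of the cost.

\appendix

\subsection{Proof of Theorem \ref{ConvThm}}
As in \cite{SelePB15}, we move a quadratic from the fidelity term to the penalty. With $\psi(a)=\rho(a)+\mu a^2/(2\sigma)$,
\begin{equation*}
F(\zb)=\Big[\frac{1}{2n}\|\ybt-\Ab\zb\|^2-\frac{\lambda\mu}{2\sigma}\|\zb\|^2\Big]+\lambda\sum_i\psi(|z_i|).
\end{equation*}
The bracket is convex because $s_{\min}/n\geq\lambda\mu/\sigma$. On $[0,\infty)$, the function $\psi''$ is analytic and nonnegative. It is not identically zero, since $\rho$ is bounded there, so its zeros are isolated. Hence $\psi'$ increases strictly from $\psi'(0)=1$, which makes $\psi(|\cdot|)$, and with it $F$, strictly convex. The cost in \eqref{fmin} is $F(\Db\xb)+\frac12(\bar y-\bar x)^2$. It is strictly convex in $(\Db\xb,\bar x)$, which is an invertible linear function of $\xb$.\hfill\IEEEQED

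\subsection{Proof of Lemma \ref{DetLem}}
Define the competitor $\vb$ by
\begin{equation*}
\vb_\tau=\zb^*_\tau+\xib-\lambda n\Gb^{-1}\gb,\qquad \vb_{\tau^c}=\zerb .
\end{equation*}
By \eqref{oncond}, $\sgn(\vb)=\sgn(\zb^*)$, so it suffices to show that $\db=\zbh-\vb$ is zero. By \eqref{model},
\begin{equation*}
\ub:=\frac{\Ab^T(\ybt-\Ab\vb)}{\lambda n}=\Ab^T\Big(\At\Gb^{-1}\gb+\frac{\Pb\wb}{\lambda n}\Big).
\end{equation*}
Thus $\ub_\tau=\gb$, because $\At^T\Pb=\zerb$, and $\|\ub_{\tau^c}\|_\infty\leq1$ by \eqref{offcond}.

For $i\in\tau$ we have $u_i=\rho'(|\zh_i|)\sgn(v_i)$, so \eqref{tangent} and $\rho'\geq0$ give
\begin{align*}
\rho(|\zh_i|)-\rho(|v_i|)&\geq\rho'(|\zh_i|)\,(|\zh_i|-|v_i|)\\
&\geq\rho'(|\zh_i|)\sgn(v_i)\,(\zh_i-v_i)=u_id_i .
\end{align*}
For $i\notin\tau$ we have $v_i=0$ and $|u_i|\leq1$, so \eqref{taylor} gives
\begin{equation*}
\rho(|\zh_i|)-\rho(|v_i|)\geq|d_i|-\frac{\mu}{2\sigma}d_i^2\geq u_id_i-\frac{\mu}{2\sigma}d_i^2 .
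\end{equation*}
Expand the square in \eqref{Fdef} about $\vb$ and insert these bounds. The linear terms cancel:
\begin{align*}
0&\geq F(\zbh)-F(\vb)\\
&=\frac{\|\Ab\db\|^2}{2n}-\lambda\ub^T\db+\lambda\sum_i\big[\rho(|\zh_i|)-\rho(|v_i|)\big]\\
&\geq\frac12\Big(\frac{s_{\min}}{n}-\frac{\lambda\mu}{\sigma}\Big)\|\db\|^2 .
\end{align*}
By \eqref{standing}, $\db=\zerb$.\hfill\IEEEQED

\subsection{Proof of Theorem \ref{MainThm}}
Consider the events
\begin{align*}
E_1&=\{\|\etab\|_\infty\leq\gamma\lambda n\},\\
E_2&=\big\{\|\xib\|_\infty\leq2\lambda\sigma_w\sqrt{n/\st}\big\}.
\end{align*}
By the triangle inequality, \eqref{irrep} implies \eqref{offcond} on $E_1$. Since $\|\gb\|_\infty=\alpha$, \eqref{zmin} likewise implies \eqref{oncond} on $E_2$. In view of Lemma~\ref{DetLem}, it remains to show that $\Pr(E_1\cap E_2)>P_1P_2$.

The vectors $\etab$ and $\xib$ are centered and jointly Gaussian. They are uncorrelated because $\Pb\At=\zerb$, so $E_1$ and $E_2$ are independent. Using \eqref{Afacts},
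\begin{align*}
\Var(\eta_j)&=\sigma_w^2\|\Pb\ab_j\|^2\leq n\sigma_w^2/4,\\
\Var(\xi_i)&=\sigma_w^2[\Gb^{-1}]_{ii}\leq\sigma_w^2/\st .
\end{align*}
A centered Gaussian variable of variance at most $s^2$ exceeds $r$ in absolute value with probability at most $2e^{-r^2/(2s^2)}$. The union bound therefore gives
\begin{align*}
\Pr(E_1)&>1-2n\,e^{-2\gamma^2\lambda^2n/\sigma_w^2},\\
\Pr(E_2)&\geq1-2|\tau|\,e^{-2\lambda^2n},
\end{align*}
the first inequality being strict because $|\tau^c|<n$. As $2\gamma^2\lambda_0^2n/\sigma_w^2=\ln n$, the right-hand sides are $P_1$ and $P_2$ before truncation at $0$. Both events contain a neighborhood of $\wb=\zerb$ and so have positive probability. Hence $\Pr(E_1\cap E_2)=\Pr(E_1)\Pr(E_2)>P_1P_2$.\hfill\IEEEQED

\end{document}
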